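\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}_{H,\varepsilon}}
\newcommand{\YY}{\mathbb{Y}_H}
\newcommand{\PP}{\mathcal{P}}

\title{A short proof of asymptotic normality and moment convergence for the
maximum likelihood type estimator of SDEs with small rough fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakajima proved asymptotic normality and moment convergence for the maximum
likelihood type drift estimator of a differential equation driven by fractional
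noise of small size $\eps$, with Hurst indices in $(1/3,1/2)$. We give a short
proof under the same assumptions. It uses no large deviation inequality, no weak
convergence of random fields and no global bound on the solution. It also shows
that the normalized error is within $O(\eps)$ of a fixed Gaussian vector in every
$L^p$.
\end{abstract}

\section{Introduction}

Suppose that we observe one whole path of the $\R^d$-valued process given by
\begin{equation}\label{SDE}
 X_t^\eps=X_0+\int_0^t b(X_s^\eps,\theta_0)\,ds
 +\eps\int_0^t\sigma(X_s^\eps)\,dB_s,\qquad t\in[0,T].
\end{equation}
The unknown $\theta_0$ lies in a bounded open convex set $\Theta\subset\R^m$. The
point $X_0$, the noise level $\eps\in(0,1]$ and the coefficients
$b:\R^d\times\Theta\to\R^d$ and $\sigma:\R^d\to\R^d\otimes\R^r$ are known. The
components of $B=(B^1,\dots,B^r)$ are independent fractional Brownian motions with
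Hurst indices $H_1,\dots,H_r\in(1/3,1/2)$, and the last integral is a rough
integral. We are concerned with the estimation of $\theta_0$ as $\eps\to0$.

For Brownian noise this problem is classical, see Kutoyants \cite{Kut94}.
Expansions of the maximum likelihood estimator were obtained by Burnashev
\cite{Bur} for a signal in white noise and by Kutoyants \cite{Kut85} for small
diffusions. For fractional noise, likelihood methods in the long time regime were
developed by Kleptsyna and Le Breton \cite{KLB} and by Tudor and Viens \cite{TV},
among others; see \cite{ABP} for a recent account. Small additive fractional noise
was treated by Nakajima and Shimizu \cite{NS}.

For the model \eqref{SDE}, Nakajima \cite[Theorem 2]{Nak} proved that a maximum
likelihood type estimator $\hat\theta_\eps$ is asymptotically normal, with
convergence of all moments. That proof first bounds the controlled path norms of
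$X^\eps$ for noise of arbitrary size, by an iteration over short intervals. It
then checks the hypotheses of the polynomial type large deviation inequality of
Yoshida \cite{Yos11}, proves local asymptotic normality and tightness of the
likelihood ratio field, and applies a limit theorem for maximizers.

Shorter general routes to moment convergence are known. The simplified theory of
Yoshida \cite{Yos21} is easier to apply, but its proof still passes through the
large deviation inequality and the convergence of random fields. Nishiyama
\cite{Nis} uses a maximal inequality instead. Negri and Nishiyama
\cite[Theorem 2.2]{NN} work with the score equation and the boundedness of
$\Theta$. They need the limiting Hessian to be nondegenerate on all of $\Theta$,
which is not assumed in \cite{Nak}. Nguyen \cite{Ngu} also uses compactness of the
parameter set in place of a large deviation inequality, for discretely observed
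diffusions.

The purpose of this paper is to prove Nakajima's theorem directly. We show that
$X^\eps$ stays close to the noiseless trajectory \emph{until it leaves a fixed
tube} around it, which takes one linear inequality. If the path stays in the tube,
the rescaled log-likelihood ratio is exactly $\YY+\eps F_\eps$, where $\YY$ is
deterministic with Hessian $-\Gamma_H$ at $\theta_0$. Calculus then gives
\begin{equation}\label{key}
 \bigl|\Gamma_H\,\eps^{-1}(\hat\theta_\eps-\theta_0)-\nabla F_\eps(\theta_0)\bigr|
 \le C\eps S_\eps^2
\end{equation}
when $\eps S_\eps$ is small, where $S_\eps$ is the sum of the $C^2$ norm of
$F_\eps$ and the rough path norm of $B$. When $\eps S_\eps$ is not small,
\eqref{key} holds simply because $\Theta$ is bounded. So no estimate is needed for
large noise or for a maximizer on the boundary. Taking $L^p$ norms in \eqref{key}
gives both assertions of the theorem, together with a rate.

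The model, the estimator and the limit theorem are those of \cite{Nak}, and our
individual tools have precedents. Bounds that are linear in the remainder of the
solution belong to the approach of Davie \cite{Dav}, and are developed in general
by Agabiti, Bonicelli and Zambotti \cite{ABZ}. The use of Sobolev's inequality for
random fields is standard \cite{Yos11,Nak}. Inequality \eqref{growth} below is the
usual stability bound for a maximizer under quadratic growth, see Bonnans and
Shapiro \cite[Proposition 4.32]{BS}. Our contribution is to combine these with
stopping, and with the boundedness of $\Theta$ in the spirit of \cite{NN,Ngu}, so
that the theorem reduces to the pathwise inequality \eqref{key}.

Section 2 collects the standard facts we use, and Section 3 proves the estimate in
the tube. Section 4 defines the estimator and states the theorem, which is proved
in Section 5.

\section{Preliminaries}

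We work with the augmented filtration of $B$ and fix
$\alpha\in(1/3,\min_iH_i)$.

\begin{notation}
Euclidean norms are denoted by $|\cdot|$ and transposition by $*$. We write
$a\lesssim a'$ if $a\le Ca'$ for a deterministic constant $C$. It may depend on
the model, on $\alpha$ and on a moment exponent $p$, but not on $\eps$, $\theta$
or the time variables. For a path $U$ we put $U_{s,t}=U_t-U_s$. For increments and
other two-parameter functions,
$\|U\|_\beta=\sup_{s<t}|U_{s,t}|/|t-s|^\beta$. For a function on $\Theta$,
$\|F\|_{C^2}=\max_{0\le k\le2}\sup_\Theta|\nabla^kF|$.
\end{notation}

For a partition $\PP$ with mesh $|\PP|$, let $B^\PP$ be the piecewise linear
interpolation of $B$, and let
$\BB^\PP_{s,t}=\int_s^tB^\PP_{s,u}\otimes dB_u^\PP$.

\begin{prop}[{\cite[Chapter 10]{FH}, \cite[Chapter 15]{FV}}]\label{lift}
The canonical rough path lift $(B,\BB)$ satisfies Chen's relation
$\BB_{s,t}=\BB_{s,u}+\BB_{u,t}+B_{s,u}\otimes B_{u,t}$, and
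\[
 \Lambda:=\|B\|_\alpha+\|\BB\|_{2\alpha}^{1/2}
\]
has moments of all orders. Moreover $\|\BB-\BB^\PP\|_{2\alpha}\to0$ in probability
as $|\PP|\to0$.
\end{prop}

A pair $(U,U')$ of $\alpha$-H\"older paths is \emph{controlled} by $B$ if
$R^U_{s,t}:=U_{s,t}-U'_sB_{s,t}$ satisfies $\|R^U\|_{2\alpha}<\infty$.

\begin{prop}[{Gubinelli \cite{Gub}; \cite[Theorem 4.10]{FH}}]\label{sew}
If $(U,U')$ is controlled by $B$, the sums
$\sum_{[u,v]\in\PP}(U_uB_{u,v}+U'_u\BB_{u,v})$ over partitions of $[s,t]$ converge
as $|\PP|\to0$. The limit, called the rough integral, satisfies
\[
 \Bigl|\int_s^tU\,dB-U_sB_{s,t}-U'_s\BB_{s,t}\Bigr|
 \le C_\alpha\bigl(\|B\|_\alpha\|R^U\|_{2\alpha}
 +\|\BB\|_{2\alpha}\|U'\|_\alpha\bigr)|t-s|^{3\alpha},
\]
where the seminorms may be taken over any interval containing $[s,t]$.
\end{prop}

\begin{definition}\label{sol}
A solution of \eqref{SDE} is an adapted process $X^\eps$ such that, almost surely,
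$(X^\eps,\eps\sigma(X^\eps))$ is controlled by $B$ and \eqref{SDE} holds with the
rough integral of
\begin{equation}\label{U}
 U=\sigma(X^\eps),\qquad U'=\eps(\nabla\sigma\,\sigma)(X^\eps).
\end{equation}
\end{definition}

As in \cite{Nak}, the solution is part of the model. We use nothing about it
beyond this definition. We also need a standard lemma on It\^o integrals with a
parameter.

\begin{lemma}\label{sob}
Let $W$ be an $r$-dimensional Wiener process. Let $f_\theta(t)$ be $\R^r$-valued,
progressively measurable for each $\theta\in\Theta$, and $C^3$ in $\theta$, with
$|\nabla_\theta^kf_\theta(t)|\le c$ for $0\le k\le3$ and a constant $c$. Then
$M(\theta)=\int_0^Tf_\theta^*\,dW$ has a version in $C^2(\bar\Theta)$. It
satisfies $\nabla M(\theta)=\int_0^T(\nabla_\theta f_\theta)^*dW$ a.s.\ for each
$\theta\in\Theta$, and $E\|M\|_{C^2}^p\lesssim c^p$ for every $p\ge1$.
\end{lemma}

\begin{proof}
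We may take $p>m\vee2$. For multi-indices $|\nu|\le3$, choose jointly measurable
versions of $M_\nu(\theta)=\int_0^T(\partial_\theta^\nu f_\theta)^*dW$. The
Burkholder--Davis--Gundy inequality gives
$E\int_\Theta|M_\nu|^pd\theta\lesssim c^p$. By the stochastic Fubini theorem,
applied to a countable dense family of test functions, the $M_\nu$ are a.s.\ the
weak derivatives of $M$. Hence $E\|M\|^p_{W^{3,p}(\Theta)}\lesssim c^p$. A bounded
open convex set has Lipschitz boundary, so
$W^{3,p}(\Theta)\hookrightarrow C^2(\bar\Theta)$ by Sobolev's theorem
\cite[Theorem 4.12]{AF}. For $|\nu|\le2$, the $\nu$-th derivative of the $C^2$
representative equals $M_\nu(\theta)$ a.s.\ for almost every $\theta$. This
extends to every $\theta$, because both sides are continuous in probability.
\end{proof}

\section{A priori estimate}

The conditions on the coefficients are those of \cite{Nak}.

\begin{assumption}\label{Ab}
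For $0\le i\le4$ and $0\le j\le1$ the derivatives $\nabla_y^j\nabla_\theta^ib$
exist. For some $c_1,c_2,\ell>0$ and all $y,z\in\R^d$, $\theta\in\Theta$,
\[
 |b(y,\theta)-b(z,\theta)|\le c_1|y-z|,\qquad
 |\nabla_y^j\nabla_\theta^ib(y,\theta)|\le c_2(1+|y|^\ell).
\]
\end{assumption}

\begin{assumption}\label{As}
$\sigma\in C_b^3(\R^d,\R^d\otimes\R^r)$.
\end{assumption}

Let $x$ solve $\dot x_t=b(x_t,\theta_0)$, $x_0=X_0$, and define the stopping time
\[
 \tau=\tau_\eps:=\inf\{t:|X_t^\eps-x_t|\ge1\}\wedge T .
\]
Global bounds on rough equations with unbounded drift can be found in \cite{RS}
and \cite[Lemma 2]{Nak}. We need only the following local one.

\begin{lemma}\label{tube}
Under Assumptions \ref{Ab} and \ref{As} there is a constant $C_0>0$ such that, for
every $\eps\in(0,1]$, almost surely
\[
 \sup_{t\le\tau}|X_t^\eps-x_t|\le C_0\,\eps\Lambda .
\]
In particular, $\tau=T$ whenever $C_0\eps\Lambda<1$.
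\end{lemma}

\begin{proof}
Write $X=X^\eps$ and $\rho=\eps\Lambda$. The left side is at most $1$. So it
suffices to treat the case $\rho\le\delta$, for a constant $\delta\in(0,1]$ chosen
below. Then $\eps\|B\|_\alpha\le\rho$ and $\eps^2\|\BB\|_{2\alpha}\le\rho$. Take
all seminorms over $[0,\tau]$ and put
\[
 R_{s,t}=X_{s,t}-\eps\sigma(X_s)B_{s,t},\qquad \kappa=1+\|R\|_{2\alpha}.
\]
By Definition \ref{sol}, $\kappa<\infty$. We have $\|X\|_\alpha\lesssim\kappa$, so
the pair \eqref{U} satisfies $|U'|\lesssim\eps$ and
$\|U'\|_\alpha\lesssim\eps\kappa$. With $v=\eps\sigma(X_s)B_{s,t}$,
\[
 R^U_{s,t}=\bigl[\sigma(X_s+v+R_{s,t})-\sigma(X_s+v)\bigr]
 +\bigl[\sigma(X_s+v)-\sigma(X_s)-\nabla\sigma(X_s)v\bigr].
\]
Thus $|R^U_{s,t}|\lesssim|R_{s,t}|+|v|^2$, and hence
$\|R^U\|_{2\alpha}\lesssim\kappa$. Proposition \ref{sew} now yields
\begin{equation}\label{int}
 \Bigl|\eps\int_s^t\sigma(X_u)\,dB_u-\eps\sigma(X_s)B_{s,t}\Bigr|
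 \lesssim\rho\kappa\,|t-s|^{2\alpha},\qquad 0\le s\le t\le\tau .
\end{equation}
By \eqref{SDE}, $R_{s,t}$ is the expression inside the norm plus
$\int_s^tb(X_u,\theta_0)\,du$. On $[0,\tau]$ we have
$|b(X_u,\theta_0)|\lesssim1$, and $2\alpha<1$. Therefore
\[
 \kappa\le C(1+\rho\kappa),
\]
with $C\ge1$ independent of $\delta$. Choosing $\delta=1/(2C)$ gives
$\kappa\le2C$. Then \eqref{int} with $s=0$ shows that
$|\eps\int_0^t\sigma(X_u)\,dB_u|\lesssim\rho$ for $t\le\tau$. Consequently
\[
 |X_t-x_t|\lesssim\rho+\int_0^t|X_u-x_u|\,du,\qquad t\le\tau,
\]
and Gronwall's inequality gives the bound. The last assertion follows because
$|X_\tau-x_\tau|=1$ if $\tau<T$.
\end{proof}

\section{Construction of the maximum likelihood type estimator}

This section recalls the estimator of \cite{Nak}.

\begin{assumption}\label{And}
$\inf_y\det(\sigma\sigma^*)(y)>0$ and $\inf_y\det(\sigma^*\sigma)(y)>0$.
\end{assumption}

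The rank of $\sigma$ then equals both $d$ and $r$. So $d=r$, and the matrix
$\sigma^*(\sigma\sigma^*)^{-1}$ used in \cite{Nak} is $\sigma^{-1}$. Put
$G(y,\theta)=\sigma^{-1}(y)b(y,\theta)$. By Assumptions \ref{Ab}--\ref{And}, for
every $n$,
\begin{equation}\label{G}
 \nabla_\theta^kG,\ 0\le k\le3,\ \text{are bounded and Lipschitz on }
 \{|y|\le n\}\times\Theta .
\end{equation}
We extend these functions to $\bar\Theta$ by continuity. The first step is to
recover from the data the process
\[
 Y_t:=\eps^{-1}\int_0^tG(X_s^\eps,\theta_0)\,ds+B_t .
\]

\begin{lemma}\label{obs}
Let Assumptions \ref{Ab}--\ref{And} hold and fix $\eps$ and $t$. As the mesh of a
partition $\PP$ of $[0,t]$ tends to zero,
\[
 \eps^{-1}\sum_{[u,v]\in\PP}\Bigl(\sigma^{-1}(X_u^\eps)X^\eps_{u,v}
 +\tfrac12\nabla(\sigma^{-1})(X_u^\eps)(X^\eps_{u,v})^{\otimes2}\Bigr)
 \longrightarrow Y_t\quad\text{in probability.}
\]
\end{lemma}

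\begin{proof}
Write $X=X^\eps$, let $\sigma_j$ be the columns of $\sigma$, and put
$\phi_{ij}=\sigma^{-1}(\nabla\sigma_j)\sigma_i$. Differentiating the constant
vector $\sigma^{-1}\sigma_j$ along $\sigma_i$ gives
$\nabla(\sigma^{-1})(\sigma_i\otimes\sigma_j)=-\phi_{ij}$. By Proposition
\ref{sew},
\[
 X_{u,v}=b(X_u,\theta_0)(v-u)+\eps\sigma(X_u)B_{u,v}
 +\eps^2\sum_{i,j}\bigl((\nabla\sigma_j)\sigma_i\bigr)(X_u)\BB^{ij}_{u,v}
 +O(|v-u|^{3\alpha}),
\]
with an a.s.\ finite random constant. The contribution of $[u,v]$ is therefore
\[
 \eps^{-1}G(X_u,\theta_0)(v-u)+B_{u,v}
 +\eps\sum_{i,j}\phi_{ij}(X_u)\bigl(\BB^{ij}_{u,v}-\tfrac12B^i_{u,v}B^j_{u,v}\bigr)
 +O(|v-u|^{3\alpha}).
\]
Summed over $\PP$, the first two terms tend to $Y_t$, and the last tends to zero
as $3\alpha>1$.

For the third term, put $a_u=\BB_{0,u}-\BB^\PP_{0,u}$. By Chen's relation,
$a_{u,v}=\BB_{u,v}-\BB^\PP_{u,v}$ for all points $u<v$ of $\PP$. For neighbouring
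points this equals $\BB_{u,v}-\frac12B_{u,v}^{\otimes2}$. Since
$\alpha+2\alpha>1$, Young's inequality \cite{You} states that
\[
 \Bigl|\sum_{[u,v]\in\PP}g_ua_{u,v}\Bigr|
 \lesssim(|g_0|+\|g\|_\alpha)\|a\|_{2\alpha},
\]
with seminorms computed on the points of $\PP$ and a constant independent of
$\PP$. For $g=\phi(X)$ the right side tends to zero in probability, by Proposition
\ref{lift}.
\end{proof}

\begin{remark}
Lemma \ref{obs} serves only to show that the estimator is computed from the data.
The expansion is that of \cite[Lemma 3]{Nak}, where the condition
$\phi_{ij}=\phi_{ji}$ makes the third term vanish. That condition is not among the
hypotheses of \cite[Theorem 2]{Nak}, so we added the last paragraph to do without
it. The vanishing of such weighted sums of areas is known, see Liu, Selk and
Tindel \cite{LST}.
\end{remark}

Let $d_{H_i}=\bigl(2H_i\Gamma(\frac32-H_i)\Gamma(H_i+\frac12)/\Gamma(2-2H_i)\bigr)^{1/2}$
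and $\lambda_i=\bigl(d_{H_i}\Gamma(\frac12-H_i)\bigr)^{-1}$. For $0<s<t$ and
continuous $f:[0,T]\to\R^r$, define
\begin{align*}
 k_{H_i}^{-1}(t,s)&=\lambda_i\,s^{1/2-H_i}\int_s^t(u-s)^{-1/2-H_i}u^{H_i-1/2}\,du,\\
 (Kf)^i(t)&=\lambda_i\,t^{H_i-1/2}\int_0^t(t-s)^{-1/2-H_i}s^{1/2-H_i}f^i(s)\,ds .
\end{align*}
The substitution $s=tu$ turns the last expression into
$\lambda_it^{1/2-H_i}\int_0^1(1-u)^{-1/2-H_i}u^{1/2-H_i}f^i(tu)\,du$. Since
$H_i<1/2$, it follows that $Kf$ is continuous and
\begin{equation}\label{K}
 |Kf(t)|\lesssim\sup_{s\le t}|f(s)| .
\end{equation}
The Wiener integrals $W_t^i=\int_0^tk_{H_i}^{-1}(t,s)\,dB^i_s$ form a standard
Wiener process $W$ with the same filtration as $B$ \cite[Section 5.1.3]{Nua}. Set
\[
 Q^\eps_\theta=\eps^{-1}K\bigl[G(X^\eps_\cdot,\theta)\bigr],\qquad
 Q_\theta=K\bigl[G(x_\cdot,\theta)\bigr].
\]
By \eqref{G} and \eqref{K}, these are adapted and $C^3$ in $\theta$, and the
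$\theta$-derivatives pass through $K$. Fubini's theorem gives
$\int_0^tk^{-1}_{H_i}(t,s)f^i(s)\,ds=\int_0^t(Kf)^i(s)\,ds$. Hence the process $Z$
with components $Z^i_t=\int_0^tk^{-1}_{H_i}(t,s)\,dY^i_s$ satisfies
\begin{equation}\label{Z}
 dZ_t=Q^\eps_{\theta_0}(t)\,dt+dW_t .
\end{equation}
The log-likelihood type function is
\[
 \LL(\theta)=\int_0^TQ_\theta^\eps(t)^*\,dZ_t-\frac12\int_0^T|Q^\eps_\theta(t)|^2dt .
\]
We take its version that is continuous on $\bar\Theta$. This version exists by
Lemma \ref{sob}, applied up to the first time $|X^\eps|\ge n$, for each $n$. The
\emph{maximum likelihood type estimator} $\hat\theta_\eps$ is any measurable
maximizer of $\LL$ over $\bar\Theta$.

The information matrix and the limiting contrast are
\[
 \Gamma_H=\Gamma_H(\theta_0)
 =\int_0^T(\nabla_\theta Q_{\theta_0})^*\,\nabla_\theta Q_{\theta_0}\,dt,\qquad
 \YY(\theta)=-\frac12\int_0^T|Q_\theta-Q_{\theta_0}|^2dt .
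\]

\begin{assumption}\label{Apd}
$\Gamma_H(\theta_0)$ has only positive eigenvalues.
\end{assumption}

\begin{assumption}\label{Aid}
For some $\xi>0$, we have $\YY(\theta)\le-\xi|\theta-\theta_0|^2$ on $\Theta$.
\end{assumption}

Our Assumptions \ref{Ab}--\ref{Aid} are Assumptions 1--3, 6 and 7 of \cite{Nak},
that is, the hypotheses of Theorem 2 there. That theorem is the second assertion
below.

\begin{theorem}\label{main}
Let Assumptions \ref{Ab}--\ref{Aid} hold, and put
\[
 \zeta=\Gamma_H^{-1}\int_0^T(\nabla_\theta Q_{\theta_0})^*\,dW
 \ \sim\ N\bigl(0,\Gamma_H(\theta_0)^{-1}\bigr).
\]
For every $p\ge1$ there is a constant $C_p$ such that
\begin{equation}\label{rate}
 \bigl\|\eps^{-1}(\hat\theta_\eps-\theta_0)-\zeta\bigr\|_{L^p}\le C_p\,\eps,
 \qquad0<\eps\le1 .
\end{equation}
In particular, as $\eps\to0$,
\[
 \eps^{-1}(\hat\theta_\eps-\theta_0)\xrightarrow{d}
 N\bigl(0,\Gamma_H(\theta_0)^{-1}\bigr)
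 \quad\text{and}\quad
 E\bigl[f\bigl(\eps^{-1}(\hat\theta_\eps-\theta_0)\bigr)\bigr]\to E[f(\zeta)]
\]
for all continuous $f$ of at most polynomial growth.
\end{theorem}

\section{Proof of Theorem \ref{main}}

\emph{Step 1: the likelihood as a perturbation of $\YY$.} Put
\[
 D_\theta=Q_\theta-Q_{\theta_0},\qquad
 D^\eps_\theta=\eps\,(Q^\eps_\theta-Q^\eps_{\theta_0})\,\mathbf 1_{[0,\tau]} .
\]
For $0\le k\le3$, $\theta\in\Theta$ and $t\in[0,T]$ we have
\begin{equation}\label{D}
 |\nabla_\theta^kD^\eps_\theta(t)|+|\nabla_\theta^kD_\theta(t)|\lesssim1,\qquad
 |\nabla_\theta^k(D^\eps_\theta-D_\theta)(t)|\lesssim\eps\Lambda .
\end{equation}
Indeed, $X^\eps$ stays in a fixed ball up to time $\tau$, so the first bound
follows from \eqref{G} and \eqref{K}. For $t\le\tau$ the second follows from
\eqref{G}, \eqref{K} and Lemma \ref{tube}. If $t>\tau$, then $\tau<T$, so
$1\le C_0\eps\Lambda$ and the second bound follows from the first.

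Using the version given by Lemma \ref{sob}, define
\[
 F_\eps(\theta)=\int_0^T(D^\eps_\theta)^*dW
 -\frac1{2\eps}\int_0^T(D^\eps_\theta-D_\theta)^*(D^\eps_\theta+D_\theta)\,dt,
 \qquad S_\eps=\Lambda+\|F_\eps\|_{C^2}.
\]
Insert \eqref{Z} in $\LL$. Almost surely on $\{\tau=T\}$,
\begin{equation}\label{dec}
 \eps^2\bigl(\LL(\theta)-\LL(\theta_0)\bigr)
 =\eps\int_0^T(D_\theta^\eps)^*dW-\frac12\int_0^T|D^\eps_\theta|^2dt
 =\YY(\theta)+\eps F_\eps(\theta).
\end{equation}
By continuity this holds for all $\theta\in\bar\Theta$ at once.

By \eqref{D} and Lemma \ref{sob}, the $C^2$ norm of the first term of $F_\eps$ is
bounded in $L^p$ uniformly in $\eps$. By \eqref{D} and the Leibniz rule, the $C^2$
norm of the second term is $\lesssim\Lambda$. Since
$D^\eps_{\theta_0}=D_{\theta_0}=0$, we have $F_\eps(\theta_0)=0$ and
\[
 \nabla F_\eps(\theta_0)-\Gamma_H\zeta
 =\int_0^T(\nabla_\theta D^\eps_{\theta_0}-\nabla_\theta D_{\theta_0})^*dW .
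\]
The quadratic variation of this integral is $\lesssim\eps^2\Lambda^2$ by
\eqref{D}. Proposition \ref{lift} and the Burkholder--Davis--Gundy inequality
therefore give, for every $p\ge1$,
\begin{equation}\label{mom}
 \|S_\eps\|_{L^p}\lesssim1,\qquad
 \|\nabla F_\eps(\theta_0)-\Gamma_H\zeta\|_{L^p}\lesssim\eps .
\end{equation}
Likewise, $\YY=-\frac12\int_0^T|D_\theta|^2dt$ has bounded derivatives up to order
three, with $\nabla\YY(\theta_0)=0$ and $\nabla^2\YY(\theta_0)=-\Gamma_H$.

\medskip
\emph{Step 2: the pathwise inequality.} Put $h=\hat\theta_\eps-\theta_0$. We prove
\eqref{key}, that is,
\[
 |\Gamma_H\eps^{-1}h-\nabla F_\eps(\theta_0)|\lesssim\eps S_\eps^2\qquad\text{a.s.}
\]
Fix $c>0$ with $C_0c<1$ and $c/\xi<\operatorname{dist}(\theta_0,\partial\Theta)$.

Suppose that $\eps S_\eps>c$. Since $|h|\le\operatorname{diam}\Theta$, the left
side is $\lesssim\eps^{-1}+S_\eps\le(c^{-2}+c^{-1})\,\eps S_\eps^2$.

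Suppose that $\eps S_\eps\le c$. Then $\tau=T$ by Lemma \ref{tube}. By
\eqref{dec}, $\hat\theta_\eps$ maximizes $\YY+\eps F_\eps$, which vanishes at
$\theta_0$. Assumption \ref{Aid} extends to $\bar\Theta$ by continuity, and
$\bar\Theta$ is convex, so
\begin{equation}\label{growth}
 \xi|h|^2\le-\YY(\hat\theta_\eps)\le\eps F_\eps(\hat\theta_\eps)\le\eps S_\eps|h| .
\end{equation}
Thus $|h|\le\eps S_\eps/\xi\le c/\xi$. So $\hat\theta_\eps$ is an interior point,
and $\nabla\YY(\hat\theta_\eps)+\eps\nabla F_\eps(\hat\theta_\eps)=0$. By Taylor's
formula,
\begin{align*}
 |\Gamma_Hh-\eps\nabla F_\eps(\theta_0)|
 &\le|\Gamma_Hh+\nabla\YY(\hat\theta_\eps)|
 +\eps|\nabla F_\eps(\hat\theta_\eps)-\nabla F_\eps(\theta_0)|\\
 &\lesssim|h|^2+\eps S_\eps|h|\lesssim\eps^2S_\eps^2 .
\end{align*}
Dividing by $\eps$ proves \eqref{key}.

\medskip
\emph{Step 3: conclusion.} By \eqref{key} and \eqref{mom},
\[
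 \|\Gamma_H(\eps^{-1}h-\zeta)\|_{L^p}
 \lesssim\eps\|S_\eps\|_{L^{2p}}^2+\eps\lesssim\eps .
\]
As $\Gamma_H$ is invertible, this is \eqref{rate}. The vector $\zeta$ is the
Wiener integral of a deterministic function, so it is centred Gaussian with
covariance $\Gamma_H^{-1}\Gamma_H\Gamma_H^{-1}=\Gamma_H^{-1}$. Let $f$ be
continuous with at most polynomial growth. By \eqref{rate}, $f(\eps^{-1}h)$
converges to $f(\zeta)$ in probability and is bounded in $L^2$, so the
expectations converge. Bounded $f$ give the convergence in distribution. \qed

\begin{remark}
Lemma \ref{tube} and Steps 1--3 use bounds on $b$, $\sigma$, $\sigma^{-1}$ and
their derivatives only on one fixed ball. The global conditions matter only for
the existence of the solution and of the estimator. Also, Assumption \ref{Apd} is
redundant: Assumption \ref{Aid} and $\nabla^2\YY(\theta_0)=-\Gamma_H$ imply
$\Gamma_H\ge2\xi I$.
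\end{remark}

\end{document}
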